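\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,indentfirst}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\Z{{\mathbb Z}}
\def\F{{\mathcal F}}
\def\cH{{\mathcal H}}
\def\cP{{\mathcal P}}
\def\HS{{\rm HS}}
\def\op{{\rm op}}

\begin{document}

\begin{center}
{\LARGE Exact almost sure rates in Shannon entropy estimation\\[4pt] for short and long memory linear processes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent We find the exact almost sure rate, with its constant, at which the integral kernel estimator converges to the Shannon entropy of a linear process. For coefficients of order $k^{-\beta}$ there are three laws of the iterated logarithm, according as $\beta$ is above, equal to, or below $3/4$. In the last case the estimator is not asymptotically linear and its limit law is not Gaussian. For dependent short memory processes, we also replace the upper bound of Fortune and Sang by an exact asymptotic equivalent of smaller order.

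\vskip.2cm\noindent{\bf Keywords}: linear process, long memory, Shannon entropy, law of the iterated logarithm
\end{abstract}

\section{Introduction}

The Shannon entropy of a density $f$ on the line is $S(f)=-\int f\log f$. We consider its estimation when $f$ is the marginal density of
\[
X_n=\sum_{k=0}^\infty a_k\varepsilon_{n-k},\qquad 0<\sum_k a_k^2<\infty .
\]
The $\varepsilon_i$ are i.i.d., with $\E\varepsilon_0=0$, $\E\varepsilon_0^2=1$ and $\E|\varepsilon_0|^q<\infty$ for some $q\ge2$. Given a kernel $K$, bandwidths $h_n$ and thresholds $\gamma_n$, the integral estimator is
\[
S_n=-\int_{A_n}f_n\log f_n,\qquad f_n(x)=\frac1{nh_n}\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big),\qquad A_n=\{f_n\ge\gamma_n\}.
\]

For independent data much is known. Eggermont and LaRiccia \cite{EL}, using the double exponential kernel, reduced this estimator to the average of $-\log f(X_i)$ with an error negligible against $n^{-1/2}$. Efficient nearest neighbour estimators are given in \cite{BSY} and minimax rates in \cite{HJWW}. For dependent data, Young and Dunson \cite{YD} treat a nearest neighbour estimator under a mixing condition. For linear processes, the limit theorems of \cite{SSX,XX,LX} concern the quadratic functional $\int f^2$, which has no singularity where $f$ is small.

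The closest work is that of Fortune and Sang \cite{FS}. They assume short memory, an innovation density $f_\varepsilon$ with $f_\varepsilon,f_\varepsilon',f_\varepsilon''\in L^2\cap L^\infty$, a H\"older kernel, $h_n\asymp(\log n/n)^{1/5}$, and $\gamma_n\to0$ with $\gamma_n/h_n\to\infty$. Their main theorem states that
\begin{equation}\label{FSbound}
S_n+\int_{A_n}f\log f=O(h_n^2/\gamma_n^2)\quad\text{almost surely}.
\end{equation}
The centering here is random. For $S_n-S(f)$ they obtain convergence without a rate, and they ask what happens under long memory.

We give an almost sure expansion of $S_n-S(f)$ that holds under both short and long memory. From it we deduce the exact almost sure rate and the limit law in each of three regimes. We also find the exact behaviour of the left side of (\ref{FSbound}).

Several ingredients come from earlier work. We linearize the entropy with a Kullback--Leibler remainder, as in \cite{EL}, and split $f_n$ into a martingale and an average of conditional densities, as in \cite{WM}. That average is expanded by the method of Ho and Hsing \cite{HH} and Wu \cite{Wu}. The new steps are to carry out their expansion in a norm containing a negative power of $f$, and to linearize around a random translate of $f$. As a result no lower bound on $f$ and no regularity of its tails is required. The long memory limit laws are those found by Hosking \cite{Hos} for the sample variance. Related laws of the iterated logarithm in Gaussian settings are in \cite{MO,Mol}.

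Throughout, $C$ is a constant that may change from line to line. In almost sure (a.s.) statements, constants may depend on the sample point. We write $O_*(x_n)$ for a quantity that is $O(n^\epsilon x_n)$ for every $\epsilon>0$. A bar denotes an average, as in $\bar X_n=n^{-1}\sum_{i=1}^nX_i$, and $\Gamma(k)=\E X_0X_k$. We use the following bandwidth, kernel, density and memory conditions.
\begin{description}
\item[B] $h_n$ and $\gamma_n$ are nonrandom, $h_n\to0$, $nh_n\ge1$ and $0\le\gamma_n\to0$.
\item[K] $K$ is a bounded probability density on $[-1,1]$ with $\int zK(z)dz=0$. Put $\mu=\int z^2K(z)dz$.
\item[D.1] $|\E e^{it\varepsilon_0}|=O(|t|^{-\alpha})$ as $|t|\to\infty$, for some $\alpha>0$.
\item[D.2] $f$ exists, is absolutely continuous, and $I:=\int f'^2/f<\infty$.
\item[M.0] $\sum|a_k|<\infty$.
\item[M.1] $\sum|a_k|<\infty$ and $q>2$.
\item[M.2] $a_k=O(k^{-\beta})$ with $1/2<\beta<1$, and $q\ge3$.
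\item[M.3] $a_k\sim ck^{-\beta}$ with $c\ne0$ and $1/2<\beta\le3/4$, and $q\ge3$.
\end{description}

Section 2 states the results and Section 3 proves them. The appendix lists the standard tools used.

\section{Main Results}

Conditions \textbf{B}, \textbf{K}, \textbf{D.1} and \textbf{D.2} are assumed in all results of this section. Let $r_n=n^{-1/2}$ under \textbf{M.0} or \textbf{M.1}, and $r_n=n^{-1/2}\vee n^{1-2\beta}$ under \textbf{M.2} or \textbf{M.3}. Put
\[
L_n=-\frac1n\sum_{i=1}^n\log f(X_i)-S(f),\qquad e_n=\Big(\gamma_n+\frac1{nh_n}\Big)^{q/(q+1)} .
\]

\begin{theorem}\label{T1}
Under \textbf{M.1} or \textbf{M.2} there is $\delta>0$ such that, almost surely,
\[
S_n-S(f)=L_n-\frac I2\bar X_n^2+\Big(\frac{\mu I}2+o(1)\Big)h_n^2+O\big(e_n\log^2n+n^{-\delta}r_n\big).
\]
Under \textbf{M.0}, $S_n-S(f)=(\mu I/2+o(1))h_n^2+O(e_n\log^2n)+O_*(n^{-1/2})$ almost surely.
\end{theorem}

The next two theorems require
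\begin{equation}\label{tune}
h_n^2+e_n\log^2n=o(r_n).
\end{equation}
The single choice $h_n=n^{-1/4}/\log n$, $0\le\gamma_n\le n^{-3/4}$ satisfies (\ref{tune}) for all $q>2$ and all $\beta$.

\begin{theorem}\label{T2}
Assume (\ref{tune}) and either \textbf{M.1}, or \textbf{M.2} with $\beta>3/4$. Then the series $\sigma^2=\sum_{k\in\Z}{\rm Cov}(\log f(X_0),\log f(X_k))$ converges,
\[
\limsup_{n\to\infty}\Big(\frac n{2\log\log n}\Big)^{1/2}|S_n-S(f)|=\sigma\quad\text{a.s.},
\]
and $\sqrt n(S_n-S(f))\Rightarrow N(0,\sigma^2)$. If $\varepsilon_0$ has a density that is continuous and positive on an open set of full probability, then $\sigma>0$.
\end{theorem}

Under \textbf{M.3}, $\Gamma(k)\sim\kappa k^{1-2\beta}$ with $\kappa=c^2\int_0^\infty(x+x^2)^{-\beta}dx$. For $\beta<3/4$, let $\mathcal K$ be the Hilbert--Schmidt operator on $L^2[0,1]$ with kernel $\kappa|x-y|^{1-2\beta}$, and let $\Pi$ be the projection onto functions with mean zero. Let $\lambda_1\ge\lambda_2\ge\dots\ge0$ be the eigenvalues of $\Pi\mathcal K\Pi$. This operator has an unbounded kernel, so $\lambda_1>0$. Define
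\[
(v_n,t_n)=\begin{cases}\big(n^{1-2\beta},\ v_n\log\log n\big),&\beta<3/4,\\ \big((\log n/n)^{1/2},\ v_n(\log\log n)^{1/2}\big),&\beta=3/4.\end{cases}
\]

\begin{theorem}\label{T3}
Assume (\ref{tune}) and \textbf{M.3}, and let $Z_i$ be independent standard normal variables.

\noindent(i) If $\beta<3/4$, then
\begin{gather*}
\limsup_{n\to\infty}\frac{n^{2\beta-1}}{\log\log n}|S_n-S(f)|=\lambda_1I\quad\text{a.s.},\\
n^{2\beta-1}(S_n-S(f))\Rightarrow\frac I2\Big(\sum_i\lambda_i(Z_i^2-1)-\frac\kappa{(1-\beta)(3-2\beta)}\Big).
\end{gather*}
(ii) If $\beta=3/4$, then $(n/\log n)^{1/2}(S_n-S(f))\Rightarrow N(0,\kappa^2I^2)$ and
\[
\limsup_{n\to\infty}\Big(\frac n{2\log n\log\log n}\Big)^{1/2}|S_n-S(f)|=\kappa I\quad\text{a.s.}
\]
(iii) If $q\ge4$, then $S_n-S(f)=\frac I2\big(\frac1n\sum_{i=1}^n(X_i-\bar X_n)^2-\Gamma(0)\big)+o(v_n)$ a.s.
\end{theorem}

We next give the sharp form of (\ref{FSbound}). It needs only finite variance and no relation between $\gamma_n$ and $h_n$.

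\begin{theorem}\label{T4}
Assume \textbf{M.0}, that at least two $a_k$ are nonzero, and that $f_\varepsilon''$ exists and is bounded. (Then \textbf{D.1} and \textbf{D.2} hold automatically.) If $h_n\asymp(\log n/n)^{1/5}$, then
\[
\lim_{n\to\infty}h_n^{-2}\Big(S_n+\int_{A_n}f\log f\Big)=\frac{\mu I}2\quad\text{a.s.}
\]
\end{theorem}

Consistency needs no memory condition at all.

\begin{proposition}\label{P1}
If $nh_n/\log n\to\infty$, then $S_n\to S(f)$ a.s.\ for every square summable $(a_k)$.
\end{proposition}

\begin{remark}
Theorem \ref{T4} removes the factor $\gamma_n^{-2}$ from (\ref{FSbound}) and shows that no further gain is possible with that bandwidth. For Gaussian $f$, the entropy lost outside $A_n$ is at least of order $\gamma_n$, so (\ref{FSbound}) yields no better rate than $n^{-2/15}$ for $S_n-S(f)$. Theorem \ref{T2} gives $(\log\log n/n)^{1/2}$.
\end{remark}

\begin{remark}
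If infinitely many $a_k$ are nonzero, \textbf{D.2} follows from \textbf{D.1} by Lemma \ref{reg}. Uniform, centered exponential and centered chi-square innovations are then allowed. We do not cover signed kernels or independent data with $I=\infty$, and we do not treat the mean square error or the resubstitution estimator.
\end{remark}

\section{Proofs}

Write $h=h_n$, $K_h=K(\cdot/h)/h$, $\tilde u=K_h*u$, $T_tu=u(\cdot-t)$, $\Lambda(t)=t\log t$ and $\ell(t)=\log(t\vee n^{-3})$. Let $w(x)=1+x^2$ and $\|u\|_w^2=\int u^2w$. Then
\begin{equation}\label{elem}
\|u\|_1\le C\|u\|_w,\quad\|T_tu\|_w\le C(1+|t|)\|u\|_w,\quad\int_E|u|^{2/5}\le\Big(\int|u|w\Big)^{2/5}\Big(\int_Ew^{-2/3}\Big)^{3/5}.
\end{equation}
Let $d(u,v)=\|\sqrt u-\sqrt v\|_2$. Since $d^2$ is jointly convex, $d(\tilde u,\tilde v)\le d(u,v)$. Under \textbf{D.2}, $f$ is bounded and $\sqrt f$ is absolutely continuous with $\|(\sqrt f)'\|_2^2=I/4$, so $d(T_tf,f)\le C|t|$. Finally, $\F_i=\sigma(\varepsilon_j:j\le i)$ and $\cP_0=\E(\cdot|\F_0)-\E(\cdot|\F_{-1})$. Labels A.1--A.4 refer to the appendix.

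Our first lemma is a variant of results of Bobkov, Chistyakov and G\"otze \cite{BCG}.

\begin{lemma}\label{reg}
(i) Assume \textbf{D.1} and that infinitely many $a_k$ are nonzero. For some $m$, the densities $p_k$ of $\sum_{j<k}a_j\varepsilon_{-j}$, $m\le k\le\infty$, exist and satisfy, uniformly in $k$,
\[
\max_{0\le j\le3}\big(\|p_k^{(j)}\|_\infty+\|p_k^{(j)}\|_w\big)\le C,\qquad p_k^2+p_k'^2+p_k''^2\le Cp_k,\qquad\int\frac{p_k'^2+p_k''^2}{p_k}\le C .
\]
(ii) If $f_\varepsilon''$ is bounded and at least two $a_k$ are nonzero, then \textbf{D.1} and \textbf{D.2} hold, $f$ is Lipschitz and $C^2$, $\|f''\|_w<\infty$ and $|f''|\le Cf^{1/6}$.
\end{lemma}

\begin{proof}
Let $u$ be a $C^2$ density, $t>0$ and $\chi=\sqrt w\wedge(N-|x|)_+$. Integration by parts gives
\[
\int\frac{\chi^2u'^4}{(u+t)^2}=\int\frac{\chi u'^2}{u+t}\,(3\chi u''+2\chi'u').
\]
Apply the Cauchy--Schwarz inequality and let $t\to0$, $N\to\infty$. We obtain
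\begin{equation}\label{fisher}
\|u'^2/u\|_w\le3\|u''\|_w+2\|u'\|_2 .
\end{equation}

(i) A block of terms $a_j\varepsilon_{-j}$ with enough nonzero coefficients has a characteristic function $\varphi$ with $|\varphi|+|\varphi'|=O(|t|^{-5})$. By Fourier inversion and Plancherel's theorem, its density satisfies the first bound. Take two consecutive such blocks, with densities $u_1,u_2$, and let $p_m=u_1*u_2$. By (\ref{fisher}), $J_i=u_i'^2/u_i\in L^1\cap L^2$. Since $p_m'=u_1'*u_2$ and $p_m''=u_1'*u_2'$, the Cauchy--Schwarz inequality gives
\[
p_m'^2/p_m\le J_1*u_2,\qquad p_m''^2/p_m\le J_1*J_2 .
\]
Both right sides are bounded and integrable. For $k>m$, $p_k$ is a mixture of translates of $p_m$, and the mixing law has bounded variance. The bounds carry over by (\ref{elem}) and the Cauchy--Schwarz inequality.

(ii) Let $u_1,u_2$ be the densities of two nonzero terms. Taylor's formula and $u_i\ge0$ give $u_i'^2\le2\|u_i''\|_\infty u_i$. Hence $\|u_i'\|_w<\infty$ and $u_i'\in L^1$. This proves \textbf{D.1} and that $u_i,u_i'$ are bounded. For $u=u_1*u_2$ we have $u''=u_1'*u_2'$. Young's inequality and the subadditivity of $\sqrt w$ give $\|u''\|_w<\infty$. By H\"older's inequality and (\ref{elem}),
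\[
|u''|\le C\sqrt{u_1}*\sqrt{u_2}\le Cu^{1/6}\big(u_1^{2/5}*u_2^{2/5}\big)^{5/6}\le Cu^{1/6}.
\]
Also $u'\in L^2\cap L^\infty$. These properties pass to the mixture $f$ by Jensen's inequality, and (\ref{fisher}) gives \textbf{D.2}.
\end{proof}

\begin{lemma}\label{logs}
If $g$ is a density with $\int|x|^qg\le M$, then for $0<t\le1/2$ and $j=0,1,2$,
\begin{equation}\label{small}
\int_{\{g\le t\}}g|\log g|^j\le Ct^{q/(q+1)}\log^j(1/t).
\end{equation}
In particular $\int|g\ell(g)-\Lambda(g)|=O(n^{-2}\log n)$. For numbers $0\le x,y\le Mn$,
\begin{align}
\sqrt x\,|\ell(x)-\ell(y)|&\le C\log n\,|\sqrt x-\sqrt y|,\label{loga}\\
|x(\ell(x)-\ell(y))-(x-y)|&\le C\log n\,(\sqrt x-\sqrt y)^2+Cx\mathbf 1\{x\le4n^{-3}\}.\label{logb}
\end{align}
\end{lemma}

\begin{proof}
We have $\int_{\{g\le t\}}g\le2Nt+MN^{-q}$. Take $N=t^{-1/(q+1)}$ and sum over the levels $2^{-i}t$ to get (\ref{small}). If $y\notin[x/4,4x]$, then $x+y\le C(\sqrt x-\sqrt y)^2$, and (\ref{loga}), (\ref{logb}) follow from $|\ell|\le C\log n$. If $y\in[x/4,4x]$, then (\ref{loga}) follows from the mean value theorem. In that case (\ref{logb}) is Taylor's formula when $x\wedge y\ge n^{-3}$. Otherwise $x\le4n^{-3}$ and the left side is at most $Cx$.
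\end{proof}

The next lemma is a form of de Bruijn's identity.

\begin{lemma}\label{bias}
$S(\tilde f)-S(f)=(\mu I/2+o(1))h^2$.
\end{lemma}

\begin{proof}
The left side is $\int H_h$, where $H_h(x)=\int K(z)\Lambda(f(x-hz))dz-\Lambda(\tilde f(x))\ge0$. Equivalently, $H_h(x)$ is the infimum over $b>0$ of the $K$-average of $y\log(y/b)-y+b$ at $y=f(x-hz)$. For $y\le b$ this expression is at most $(b-y)^2/b\le4(\sqrt b-\sqrt y)^2$. Taking $b=\max_{[x-h,x+h]}f$ gives
\[
h^{-2}H_h(x)\le\frac8h\int_{x-h}^{x+h}(\sqrt f)'^2 .
\]
The right side converges a.e.\ and in $L^1$, and its limit vanishes a.e.\ on $\{f=0\}$. Where $f$ is positive and differentiable, Taylor's formula gives $h^{-2}H_h\to\mu f'^2/(2f)$. The generalized dominated convergence theorem completes the proof.
\end{proof}

If infinitely many $a_k$ are nonzero, take $m$ from Lemma \ref{reg}. Otherwise take $m$ with $a_k=0$ for $k\ge m$, and let $p_m=f$. Put
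\[
Y_i=\sum_{k\ge m}a_k\varepsilon_{i-k},\qquad g_n=\frac1n\sum_{i=1}^nT_{Y_i}p_m .
\]
Thus $T_{Y_i}p_m$ is the conditional density of $X_i$ given $\F_{i-m}$, and $g_n=f$ in the finite case. By the ergodic theorem, the $q$th absolute moments of $f_n,g_n,\tilde g_n$ are a.s.\ bounded. These densities are at most $Cn$, so Lemma \ref{logs} applies to them.

\begin{lemma}\label{mart}
For each nonrandom function $\psi$ with $|\psi|\le b$, with probability at least $1-Cn^{-6}$,
\begin{equation}\label{freed}
\Big|\frac1n\sum_{i=1}^n\psi(X_i)-\int\psi g_n\Big|\le C\Big(\frac{\log n}n\int\psi^2g_n\Big)^{1/2}+\frac{Cb\log n}n,
\end{equation}
where $C$ depends only on $m$. Almost surely, for large $n$ there are sets $G_n\subset\R$ with
\begin{equation}\label{good}
\big(\sqrt{f_n}-\sqrt{\tilde g_n}\big)^2\le\frac{C\log n}{nh}\ \text{ on }G_n,\qquad\int_{G_n^c}(f_n+\tilde g_n+\tilde f+f)=O(n^{-2}).
\end{equation}
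Moreover $d^2(f_n,\tilde g_n)=O(e_n\log n)$ a.s.
\end{lemma}

\begin{proof}
Along each residue class modulo $m$, the variables $\psi(X_i)-\E(\psi(X_i)|\F_{i-m})$ are martingale differences bounded by $2b$. Their conditional variances sum to at most $n\int\psi^2g_n\le nb^2$. Apply A.3 at the variance levels $jb^2$, $1\le j\le n$, and add the probabilities. This gives (\ref{freed}).

Take $\psi=K_h(x-\cdot)$ and $\tau=\log n/(nh)$. Then (\ref{freed}) implies $|f_n-\tilde g_n|\le C(\sqrt{\tau\tilde g_n}+\tau)$ at $x$, and hence the first inequality in (\ref{good}). Let $G_n$ be the set of $x\in[-n,n]$ at which (\ref{freed}) holds. The expected measure of $[-n,n]\setminus G_n$ is $O(n^{-5})$. By Markov's inequality and the Borel--Cantelli lemma, this measure is eventually at most $n^{-3}$. The four densities are $O(n)$ and have bounded second moments, so (\ref{good}) follows. Finally $d^2(f_n,\tilde g_n)=O(N\tau+N^{-q}+n^{-2})$ uniformly in $N>0$. Take $N=(nh)^{1/(q+1)}$.
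\end{proof}

Put $Q_i=\sum_{0\le k<l}a_ka_l\varepsilon_{i-k}\varepsilon_{i-l}$ and $\rho_k^2=\sum_{l>k}a_l^2$. Then $\|\cP_0X_k\|_2=|a_k|$ and $\|\cP_0Q_k\|_2=|a_k|\rho_k$. By A.1, under any of the memory conditions,
\begin{equation}\label{XQ}
\bar X_n^2=O_*(r_n),\qquad\bar Q_n=O_*(r_n)\quad\text{a.s.},
\end{equation}
and $\bar X_n=O_*(n^{-1/2})$ a.s.\ under \textbf{M.0}.

For $0\le\eta<1/4$ let $\bar q=q\wedge3$, $s=(1-\eta)\bar q/2$ and $b_k=|a_k|^s+|a_k|\rho_k^s$. Under \textbf{M.0} take $\eta=0$. Under \textbf{M.1} take $\eta>0$ so small that $s\ge1$. In both cases $\sum b_k<\infty$. Under \textbf{M.2} take $\eta=1/10$. Then $s>4/3$, and
\begin{equation}\label{bk}
b_k=O(k^{-\omega}),\qquad\omega=\min\{\beta s,\ \beta+s(\beta-\tfrac12)\}>\min\{1,\ 2\beta-\tfrac12\}.
\end{equation}
Let $\cH$ be the Hilbert space of functions $R$ that vanish a.e.\ on $\{f=0\}$ and have $\|R\|_\cH^2=\int R^2w^{1-2\eta}f^{-\eta}<\infty$. Since $f$ is bounded and $w^{2\eta-1}$ is integrable,
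\begin{equation}\label{Hprop}
\|R\|_1+\|R\|_2\le C\|R\|_\cH,\qquad\int_{\{f\le t\}}|R|\le Ct^{\eta/2}\|R\|_\cH,\qquad\int|R\log f|\le C\|R\|_\cH,
\end{equation}
the last inequality requiring $\eta>0$.

\begin{lemma}\label{proj}
Suppose infinitely many $a_k$ are nonzero, and let $\xi_i=T_{Y_i}p_m-f+X_if'-Q_if''$. Then $\xi_i$ is centered and square integrable in $\cH$, and $\E\|\cP_0\xi_k\|_\cH^2\le Cb_k^2$ for $k\ge m$. Consequently $\|\bar\xi_n\|_\cH=O_*(r_n)$ a.s.\ under any of the memory conditions.
\end{lemma}

\begin{proof}
If a random function $R$ satisfies $\E R(x)^2\le Cf(x)$ for all $x$, H\"older's inequality gives
\begin{equation}\label{interp}
\E\|R\|_\cH^2\le C\int(w\,\E R^2)^{1-\eta}w^{-\eta}\le C\big(\E\|R\|_w^2\big)^{1-\eta}.
\end{equation}
By Lemma \ref{reg} this applies to $\xi_i$, which is clearly centered.

Fix $k\ge m$. Let $\zeta=a_k\varepsilon_0$ and $Z=\sum_{l>k}a_l\varepsilon_{k-l}$, which are independent. Then $\cP_0T_{Y_k}p_m=T_{\zeta+Z}p_k-T_Zp_{k+1}$, $\cP_0X_k=\zeta$ and $\cP_0Q_k=\zeta Z$. Hence $\cP_0\xi_k=U-\zeta W$, where
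\[
U=T_Z\big(T_\zeta p_k-p_{k+1}+\zeta p_{k+1}'\big),\qquad W=T_Zp_{k+1}'-f'+Zf''.
\]
Use Taylor's formula for $|t|\le1$ and (\ref{elem}) for $|t|>1$. Uniformly in $k\ge m$, for $u\in\{p_k,p_k'\}$,
\[
\|T_tu-u+tu'\|_w\le C(|t|\wedge t^2)\le C|t|^{\bar q/2},\qquad\|T_tp_k''-p_k''\|_w\le C|t| .
\]
We have $p_{k+1}=\E T_\zeta p_k$, $f=\E T_Zp_{k+1}$ and $\E\zeta=\E Z=0$. Therefore
\[
\|p_{k+1}-p_k\|_w+\|p_{k+1}'-p_k'\|_w\le Ca_k^2,\quad\|f'-p_{k+1}'\|_w\le C\rho_k^2,\quad\|f''-p_{k+1}''\|_w\le C\rho_k .
\]
It follows that
\[
\|U\|_w\le C(1+|Z|)\big(|\zeta|^{\bar q/2}+a_k^2(1+|\zeta|)\big),\qquad\|W\|_w\le C\big(|Z|^{\bar q/2}+\rho_k^2+\rho_k|Z|\big).
\]
The Marcinkiewicz--Zygmund inequality gives $\E|Z|^{\bar q}\le C\rho_k^{\bar q}$. Thus $\E\|U\|_w^2\le C|a_k|^{\bar q}$ and $\E\|W\|_w^2\le C\rho_k^{\bar q}$. The pointwise bound in Lemma \ref{reg}(i) gives $\E U(x)^2+\E W(x)^2\le Cf(x)$. By (\ref{interp}), $\E\|U\|_\cH^2\le C|a_k|^{2s}$ and $\E\|W\|_\cH^2\le C\rho_k^{2s}$. As $\zeta$ and $W$ are independent, the bound on $\cP_0\xi_k$ follows. The last claim follows from A.1 and (\ref{bk}).
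\end{proof}

In the setting of Lemma \ref{proj} we have
\begin{equation}\label{gn}
g_n=f-\bar X_nf'+\bar Q_nf''+\bar\xi_n .
\end{equation}
In particular $\|g_n-f\|_1=O_*(n^{-1/2})$ a.s.\ under \textbf{M.0}. In the same setting, $\int f'\log(f\vee t)=0$ and $\int f''\log(f\vee t)=-\int_{\{f>t\}}f'^2/f$ for $t>0$. By Lemma \ref{reg}, (\ref{small}) and the Cauchy--Schwarz inequality, $\int_{\{f\le t\}}(|f'|+|f''|)|\log f|\le Ct^{1/3}\log(1/t)$ for $t\le1/2$. Hence
\begin{equation}\label{ints}
\int f'\log f=\int f'\ell(f)=0,\qquad\int f''\log f=-I,\qquad\int f''\ell(f)=-I+O(n^{-1}\log n).
\end{equation}

\begin{lemma}\label{shift}
Under any of the memory conditions there is a random $\theta=\theta_n\in n^{-1}\Z$ such that, almost surely, $\theta^2=O_*(r_n)$ and $u=T_\theta f$ satisfies
\[
d^2(g_n,u)=O_*(r_n^{1+\eta/4}),\qquad\int u\,\ell(f)=-S(f)-\frac I2\bar X_n^2+O_*(r_n^{3/2}).
\]
\end{lemma}

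\begin{proof}
If finitely many $a_k$ are nonzero, take $\theta=0$ and recall that $\bar X_n^2=O_*(n^{-1})$. Otherwise let $\theta=\lfloor n\bar X_n\rfloor/n$. Since $f'''\in L^1$,
\[
\|u-f+\theta f'-\tfrac12\theta^2f''\|_1\le C|\theta|^3,\qquad\|u''-f''\|_1\le C|\theta| .
\]
The formula for $\int u\,\ell(f)$ now follows from (\ref{XQ}) and (\ref{ints}). By (\ref{gn}),
\[
g_n-u=(\bar Q_n-\theta^2/2)u''+\bar\xi_n+R_n,\qquad\|R_n\|_1=O_*(r_n^{3/2}).
\]
Let $\Phi(y)=\min(|y|,y^2/u)$. Then $(\sqrt{g_n}-\sqrt u)^2\le\Phi(g_n-u)$ and $\Phi(y+y')\le4\Phi(y)+4\Phi(y')$. As $\int u''^2/u\le C$, we obtain $d^2(g_n,u)\le C\int\Phi(\bar\xi_n)+O_*(r_n^{3/2})$. Put $t=r_n^{1/2}$. Since $f$ is Lipschitz, $u\le t$ implies $f\le t+C|\theta|$. By (\ref{Hprop}),
\[
\int\Phi(\bar\xi_n)\le\frac{\|\bar\xi_n\|_2^2}t+\int_{\{f\le t+C|\theta|\}}|\bar\xi_n|=O_*\big(r_n^{3/2}+r_n^{1+\eta/4}\big).\qedhere
\]
\end{proof}

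The last lemma concerns the quadratic form that dominates when $\beta\le3/4$. Set $a_k=0$ for $k<0$, and for $j,l\in\Z$ let
\[
c_{nj}=\frac1n\sum_{i=1}^na_{i-j},\qquad M_n(j,l)=\frac1n\sum_{i=1}^na_{i-j}a_{i-l}-c_{nj}c_{nl}.
\]
Let $B_n$ be $M_n$ with its diagonal replaced by zeros. Write $V(B)=\sum_{j,l}B(j,l)\varepsilon_j\varepsilon_l$ and $V_n=V(B_n)$.

\begin{lemma}\label{quad}
Assume \textbf{M.3}. Then $V_n/v_n$ converges in law to $\sum\lambda_i(Z_i^2-1)$ if $\beta<3/4$, and to $N(0,4\kappa^2)$ if $\beta=3/4$. Almost surely $\limsup|V_n|/t_n=y_*$, where $y_*=2\lambda_1$ and $y_*=2\sqrt2\kappa$, respectively.
\end{lemma}

\begin{proof}
\emph{Step 1: matrix bounds.} We claim that, for $n\le n'\le2n$,
\begin{gather}
\|B_n\|_\op\le Cn^{1-2\beta},\qquad\sum_jB_n(j,l)^2\le\frac{Cv_n^2}n\Big(1+\frac{|l|}n\Big)^{-2\beta},\label{rows}\\
\|B_{n'}-B_n\|_\HS\le Cv_n\Big(\frac{n'-n}n\Big)^{1/2}.\label{incr}
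\end{gather}
Note that $\sum_{|k|\le2n}|\Gamma(k)|\le Cn^{2-2\beta}$ and $\sum_{|k|\le2n}(1+|k|)^{2-4\beta}\le Cnv_n^2$.

Let $\Gamma_n=(\Gamma(i-i'))_{1\le i,i'\le n}$ and let $\Pi_n$ be the centering projection on $\R^n$. With $\mathsf A=(a_{i-j})_{1\le i\le n,\,j\in\Z}$ we have $M_n=\mathsf A^*\Pi_n\mathsf A/n$ and $\mathsf A\mathsf A^*=\Gamma_n$. So $M_n$ has the same nonzero eigenvalues as $\Pi_n\Gamma_n\Pi_n/n$. The diagonal entries of $M_n$ lie in $[0,\Gamma(0)/n]$ and sum to at most $\Gamma(0)$. This gives the operator bound, and also $\|M_n-B_n\|_\HS=O(n^{-1/2})=o(v_n)$.

Next, $|c_{nl}|\le C(n+|l|)^{-\beta}$, so the term $c_{nj}c_{nl}$ obeys the row bound. For the other term of $M_n$, the sum of squares in row $l$ is $n^{-2}\sum_{i,i'=1}^na_{i-l}a_{i'-l}\Gamma(i-i')$. It vanishes for $l>n$ and is at most $C|l|^{-2\beta}n^{1-2\beta}$ for $l<-n$. For all $l$ it is at most $Cv_n^2/n$, because $\sum_j|a_ja_{j+k}|\le C(1+|k|)^{1-2\beta}$. This proves (\ref{rows}).

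For $k\le2n$ we have $\|\sum_{i=1}^kX_i\|_2^2\le Ckn^{2-2\beta}$ and $\|\sum_{i=1}^kQ_i\|_2^2\le\sum_{i,i'=1}^k\Gamma(i-i')^2\le Cknv_n^2$. With $k=n'-n$, stationarity gives
\[
\|\bar Q_{n'}-\bar Q_n\|_2\le Cv_n(k/n)^{1/2},\qquad\|c_{n'}-c_n\|_{\ell^2}=\|\bar X_{n'}-\bar X_n\|_2\le Cn^{1/2-\beta}(k/n)^{1/2}.
\]
Since $\|c_n\|_{\ell^2}\le Cn^{1/2-\beta}$ and $V_n=2\bar Q_n-\sum_{j\ne l}c_{nj}c_{nl}\varepsilon_j\varepsilon_l$, (\ref{incr}) follows.

\emph{Step 2: Gaussian innovations.} Here $V_n/v_n$ has the law of $\sum_i\lambda_{ni}(Z_i^2-1)$, where $\lambda_{ni}$ are the eigenvalues of $B_n/v_n$. We prove the limit laws and, for fixed $y>0$,
\begin{equation}\label{tail}
\P(|V_n|>y\,y_*t_n)=(\log n)^{-y^\iota+o(1)},
\end{equation}
where $\iota=1$ if $\beta<3/4$ and $\iota=2$ if $\beta=3/4$.

Let $\beta<3/4$. By dominated convergence, the kernels $\Gamma(\lceil nx\rceil-\lceil nx'\rceil)/v_n$ converge to that of $\mathcal K$ in $L^2([0,1]^2)$. By Step 1 and A.4(d), the sequences $(\lambda_{ni})_i$, suitably enumerated, converge to $(\lambda_i)$ in $\ell^2$. This gives the limit law. It also shows that $\E e^{zV_n/v_n}$ stays bounded as $n\to\infty$ for each $|z|<1/(2\lambda_1)$, which gives the upper bound in (\ref{tail}). For the lower bound keep the term $\lambda_{n1}(Z_1^2-1)$. The rest is independent of it and has bounded variance.

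Let $\beta=3/4$. Then $\|\Gamma_n/n\|_\HS^2\sim2\kappa^2v_n^2$. Centering changes $\Gamma_n/n$ by a matrix of rank at most two and norm $O(n^{-1/2})$. So $\sum_i\lambda_{ni}^2\to2\kappa^2$, while $\max_i|\lambda_{ni}|=O((\log n)^{-1/2})$. Hence $\log\E e^{zV_n/v_n}=(2\kappa^2+o(1))z^2$ for $z=O(\sqrt{\log\log n})$. This gives the normal limit, and (\ref{tail}) by the G\"artner--Ellis theorem.

\emph{Step 3: general innovations.} Call a symmetric matrix $B$ with zero diagonal \emph{$n$-regular} if $\|B\|_\op\le C_0n^{1-2\beta}$ and $\sup_l\sum_jB(j,l)^2\le C_0v_n^2/n$, where $C_0$ is a large fixed constant. If also $\|B\|_\HS\ge v_nn^{-1/4}$, then by A.4(a) the distribution function of $V(B)$ is within $O(n^{-1/32})$ of its Gaussian counterpart. So Step 2 remains valid for general innovations. Furthermore, for each $\epsilon>0$ there is $\varrho>0$ such that, for large $n$,
\begin{equation}\label{smallform}
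\P(|V(B)|>\epsilon t_n)\le(\log n)^{-5}\quad\text{if $B$ is $n$-regular and }\|B\|_\HS\le\varrho v_n .
\end{equation}
This follows from Chebyshev's inequality if $\|B\|_\HS<v_nn^{-1/4}$, and from the Gaussian comparison and A.4(c) otherwise.

\emph{Step 4: upper bound.} Let $n_j=\lfloor\exp(j^{1/4})\rfloor$, so that $(n_{j+1}-n_j)/n_j=O(j^{-3/4})$. By (\ref{incr}) and A.4(b), $\E|V_{n'}-V_n|^3\le Cv_n^3((n'-n)/n)^{3/2}$. As $3/2>1$, dyadic chaining gives
\[
\E\max_{n_j\le n\le n_{j+1}}|V_n-V_{n_j}|^3\le Cv_{n_j}^3j^{-9/8}.
\]
These maxima are therefore $o(v_{n_j})$ a.s. Fix $\epsilon>0$ and let $N_i=\lfloor b^i\rfloor$ with $b>1$. By (\ref{tail}) and the Borel--Cantelli lemma, $\limsup|V_{N_i}|/t_{N_i}\le y_*$ a.s. If $b$ is close enough to $1$ and $N_i\le n_j<N_{i+1}$, then (\ref{smallform}) applies to $B_{n_j}-B_{N_i}$, by Step 1. Since $\sum_j(\log n_j)^{-5}<\infty$, eventually $|V_{n_j}-V_{N_i}|\le\epsilon t_{n_j}$. Also $t_{N_i}\le b\,t_{n_j}$ eventually. Thus $\limsup|V_n|/t_n\le by_*+\epsilon$ a.s. Let $b\to1$ and then $\epsilon\to0$.

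\emph{Step 5: lower bound.} Now let $N_i=i^i$. Let $B_i'$ keep only those entries of $B_{N_i}$ whose two indices lie in $\{l:\sqrt{N_{i-1}N_i}<|l|\le\sqrt{N_iN_{i+1}}\}$. The variables $V(B_i')$ are independent. By (\ref{rows}), $B_{N_i}-B_i'$ is $N_i$-regular and
\[
\|B_{N_i}-B_i'\|_\HS^2\le Cv_{N_i}^2\big((N_{i-1}/N_i)^{1/2}+(N_{i+1}/N_i)^{1/2-\beta}\big)=o(v_{N_i}^2).
\]
By (\ref{smallform}), $V_{N_i}-V(B_i')=o(t_{N_i})$ a.s. For $0<y<1$ and $\epsilon>0$, (\ref{tail}) and (\ref{smallform}) give $\sum_i\P(|V(B_i')|>(yy_*-\epsilon)t_{N_i})=\infty$. The second Borel--Cantelli lemma completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T1}]
Take $\theta$ and $u$ from Lemma \ref{shift}, and put $d_n=d(g_n,u)+n^{-1/2}$. By (\ref{small}) with $t=\gamma_n\vee n^{-3}$, we have $S_n=-\int f_n\ell(f_n)+O(e_n\log n)$. Integrate (\ref{logb}) with $x=f_n$ and $y=\tilde u$. Since $\int(f_n-\tilde u)=0$ and $d(f_n,\tilde u)\le d(f_n,\tilde g_n)+d_n$, Lemma \ref{mart} gives
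\begin{equation}\label{lin}
S_n=-\int f_n\ell(\tilde u)+O(e_n\log^2n+d_n^2\log n).
\end{equation}
Define $\Delta(x)=\int K(z)\ell(\tilde u(x+hz))dz-\ell(f(x))$, so that
\begin{equation}\label{split}
\int f_n\ell(\tilde u)=\frac1n\sum_{i=1}^n\ell(f(X_i))+\frac1n\sum_{i=1}^n\Delta(X_i).
\end{equation}
By (\ref{small}), $\sum_i\P(f(X_i)<i^{-3})<\infty$. So a.s.\ for large $n$ we have $f(X_i)\ge n^{-3}$ for all $i\le n$, and the first average equals $-L_n-S(f)$.

We have $|\Delta|\le C\log n$. For $|z|\le1$, $\tilde u(\cdot+hz)$ is a mixture of translates of $u$ by at most $2h$, so $d(u,\tilde u(\cdot+hz))\le Ch$. Also $d(u,f)\le C|\theta|$. By (\ref{loga}), $\|\sqrt u\,\Delta\|_2\le C(h+|\theta|)\log n$. Therefore
\[
\|\sqrt{g_n}\,\Delta\|_2\le C(h+|\theta|+d_n)\log n,\qquad\Big|\int(g_n-u)\Delta\Big|\le Cd_n(h+|\theta|+d_n)\log n .
\]
Eventually $\theta$ is one of the $2n+1$ points of $n^{-1}\Z\cap[-1,1]$, and $\Delta$ is random only through $\theta$. By a union bound and the Borel--Cantelli lemma, (\ref{freed}) holds with $\psi=\Delta$ a.s.\ for large $n$. Thus
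\begin{equation}\label{delta}
\frac1n\sum_{i=1}^n\Delta(X_i)=\int u\Delta+O\big(d_n(h+|\theta|+d_n)\log^2n\big).
\end{equation}
By Fubini's theorem, translation invariance of entropy, and Lemma \ref{shift},
\[
\int u\Delta=\int\tilde u\,\ell(\tilde u)-\int u\,\ell(f)=-S(\tilde f)+S(f)+\frac I2\bar X_n^2+O_*(r_n^{3/2}).
\]
Combine this with (\ref{lin})--(\ref{delta}) and Lemma \ref{bias}. We have $d_nh\log^2n\le h^2/\log n+d_n^2\log^5n$ and $d_n^2+d_n|\theta|=O_*(r_n^{1+\eta/8})$. Hence
\[
S_n-S(f)=L_n-\frac I2\bar X_n^2+\Big(\frac{\mu I}2+o(1)\Big)h^2+O(e_n\log^2n)+O_*(r_n^{1+\eta/8}).
\]
Under \textbf{M.1} or \textbf{M.2}, $\eta>0$ and the first assertion follows. Under \textbf{M.0}, (\ref{freed}) with $\psi=\ell(f)$ and $\|g_n-f\|_1=O_*(n^{-1/2})$ give $L_n=O_*(n^{-1/2})$. This proves the second.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T2}]
Here $\bar X_n^2=o(n^{-1/2})$ a.s.\ by A.1, so $S_n-S(f)=L_n+o(n^{-1/2})$ a.s. Let $\psi=-\log f-S(f)$. By (\ref{small}), $\psi(X_0)\in L^2$. If infinitely many $a_k$ are nonzero, (\ref{ints}) gives $\E(\psi(X_k)|\F_{k-m})=IQ_k-\int\xi_k\log f$. By (\ref{Hprop}) and Lemma \ref{proj},
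\begin{equation}\label{red}
\|\cP_0(\psi(X_k)-IQ_k)\|_2\le Cb_k,\qquad k\ge m .
\end{equation}
This bound holds under \textbf{M.1} and under \textbf{M.2} for every $\beta$. It is trivial if finitely many $a_k$ are nonzero. Under the present hypotheses $\sum(b_k+|a_k|\rho_k)<\infty$, so A.2 gives both limit theorems, with $\sigma=\|D_0\|_2$ and $D_0=\sum_k\cP_0\psi(X_k)$.

It remains to prove $\sigma>0$. Let $\mathcal O$ be the open set in the statement, and let $J=-f'(X_0)/f(X_0)$. Then $J\in L^2$, $\E J=0$ and $\E JX_0=1$. For $\varphi\in C_c^1(\mathcal O)$ put $\chi=\varphi/f_\varepsilon$ and $\chi_1=-\varphi'/f_\varepsilon$. Integrate by parts in $\varepsilon_{-k}$, first with $\log(f\vee t)$ in place of $\log f$, and let $t\to0$. This gives $\E[\chi_1(\varepsilon_{-k})\psi(X_0)]=a_k\E[\chi(\varepsilon_{-k})J]$. Since $\cP_0\chi_1(\varepsilon_0)=\chi_1(\varepsilon_0)$, summing over $k$ yields
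\[
\E[\chi_1(\varepsilon_0)D_0]=\E\Big[J\sum_ka_k\big(\chi(\varepsilon_{-k})-\E\chi(\varepsilon_0)\big)\Big].
\]
The right side is a continuous linear functional of $\chi\in L^2(f_\varepsilon\,dx)$, and the functions $\varphi/f_\varepsilon$ are dense in that space. At $\chi(x)=x$ the functional equals $\E JX_0=1$. Hence $D_0\ne0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T3}]
By (\ref{red}) and (\ref{bk}), $L_n=I\bar Q_n+o(v_n)$ a.s. Here we use A.1 if $\beta<3/4$ and A.2 if $\beta=3/4$. Theorem \ref{T1} now gives, almost surely,
\begin{equation}\label{final}
S_n-S(f)=\frac I2(2\bar Q_n-\bar X_n^2)+o(v_n)=\frac I2(V_n-H_n)+o(v_n),\qquad H_n=\sum_jc_{nj}^2\varepsilon_j^2 .
\end{equation}
We have $c_{nj}^2\le C(n+|j|)^{-2\beta}$, and $\sum_{|j|\le N}\varepsilon_j^2=O(N)$ a.s. Summing over $N=2^in$ shows that $H_n=O(n^{1-2\beta})$ a.s. This is $o(t_n)$, and it is $o(v_n)$ if $\beta=3/4$. If $\beta<3/4$, the weights $c_{nj}^2/v_n$ are $O(1/n)$, and their sum is
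\[
\frac{\E\bar X_n^2}{v_n}\longrightarrow\kappa\int_0^1\!\!\int_0^1|x-y|^{1-2\beta}dx\,dy=\frac\kappa{(1-\beta)(3-2\beta)} .
\]
By the weak law for weighted sums, $H_n/v_n$ tends to this constant in probability. Parts (i) and (ii) follow from Lemma \ref{quad}.

The sample variance minus $\Gamma(0)$ differs from $2\bar Q_n-\bar X_n^2$ by $n^{-1}\sum_{i=1}^n\sum_ka_k^2(\varepsilon_{i-k}^2-1)$. If $q\ge4$, this is $O((\log\log n/n)^{1/2})=o(v_n)$ a.s.\ by A.2. So (iii) follows from (\ref{final}).
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T4}]
Theorem \ref{T1} with threshold zero gives $S(f_n)-S(f)=(\mu I/2+o(1))h^2$ a.s. It therefore suffices to prove $\int_{A_n^c}|\Lambda(f_n)-\Lambda(f)|=o(h^2)$. By Lemma \ref{logs} and (\ref{good}), at a cost $O(n^{-2}\log n)$ we may replace $\Lambda(t)$ by $t\ell(t)$ and $A_n^c$ by $E_n=G_n\setminus A_n$.

The functions $g_n-f$ are uniformly Lipschitz and tend to $0$ in $L^1$, hence uniformly. With (\ref{good}), this shows that $f_n,\tilde g_n,\tilde f,f$ are all bounded on $E_n$ by some $\epsilon_n\to0$. We apply the inequality
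\[
|x\ell(x)-y\ell(y)|\le|x-y|\,(1+|\ell(x\vee y)|)
\]
to the three consecutive pairs in this list, and integrate over $E_n$.

For the first pair put $U=f_n\vee\tilde g_n$. Since $\log n/(nh)\asymp h^4$, (\ref{good}) gives $|f_n-\tilde g_n|\le Ch^2\sqrt U$ on $E_n$. By (\ref{elem}), the contribution is at most
\[
Ch^2\sup_{0<t\le\epsilon_n}t^{1/10}(1+|\log t|)\int U^{2/5}=o(h^2).
\]
The second pair contributes at most $C\|g_n-f\|_1\log n=O_*(n^{-1/2})=o(h^2)$.

For the third pair put $F=|\tilde f-f|/h^2$. Taylor's formula gives $F(x)\le C\int_{-1}^1|f''(x-hz)|dz$. By Lemma \ref{reg}(ii), $F\le C(f+h)^{1/6}$ and $\|F\|_w\le C$. So $\int F^{4/5}\le C$ by (\ref{elem}), and the contribution is at most
\[
Ch^2\sup_{0\le t\le\epsilon_n}(t+h)^{1/30}(1+|\ell(t)|)=o(h^2).\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{P1}]
By the ergodic theorem, Fubini's theorem and Scheff\'e's lemma, $g_n\to f$ in $L^1$ a.s. The same then holds for $\tilde g_n$. By (\ref{good}), the functions $F_n=f_n\mathbf 1_{A_n\cap G_n}$ are uniformly bounded and converge to $f$ in measure. Since $|\Lambda(F_n)|\le CF_n^{2/5}$, (\ref{elem}) shows that $\int_{|x|>N}|\Lambda(F_n)|\to0$ as $N\to\infty$, uniformly in $n$. Hence $\int\Lambda(F_n)\to\int\Lambda(f)$. The set $G_n^c$ contributes $O(n^{-2}\log n)$ to $S_n$.
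\end{proof}

\section{Appendix}

In A.1 and A.2, $\xi_i=\Psi(\varepsilon_i,\varepsilon_{i-1},\dots)$ is centered and square integrable in a separable Hilbert space, and $\pi_k^2=\E\|\cP_0\xi_k\|^2$.

\paragraph{A.1.} \emph{If $\sum\pi_k<\infty$, then $\|\bar\xi_n\|=O_*(n^{-1/2})$ a.s. If $\pi_k=O(k^{-\omega})$ with $\omega>1/2$, then $\|\bar\xi_n\|=O_*(n^{-1/2}\vee n^{1/2-\omega})$ a.s.}

Indeed, orthogonality gives $\E\|\sum_{i=1}^n\xi_i\|^2\le\sum_j(\sum_{i=1}^n\pi_{i-j})^2\le Cn^{2H}$. Here $H=1/2$ in the summable case and $H=3/2-\omega$ if $\omega<1$. The case $\omega=1$ follows by decreasing $\omega$. By stationarity and dyadic decomposition, $\E\max_{l\le n}\|\sum_{i=1}^l\xi_i\|^2\le Cn^{2H}\log^2n$. Apply the Borel--Cantelli lemma along $n=2^j$.

\paragraph{A.2} (Hannan \cite{Han}; Cuny \cite[Theorems 2.3 and 2.10]{Cuny}). \emph{Let $\xi_i$ be real with $\sum\pi_k<\infty$, and let $\sigma=\|\sum_k\cP_0\xi_k\|_2$. Then $\sigma^2=\sum_{k\in\Z}\E\xi_0\xi_k$, $\sqrt n\,\bar\xi_n\Rightarrow N(0,\sigma^2)$, and $\limsup(n/(2\log\log n))^{1/2}|\bar\xi_n|=\sigma$ a.s.}

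\paragraph{A.3} (Freedman \cite{Fr}). \emph{Let $M$ be a sum of martingale differences bounded by $b$, and let $\langle M\rangle$ be the sum of their conditional variances. Then $\P(|M|\ge x,\langle M\rangle\le y)\le2\exp(-x^2/(2y+2bx))$ for $x,y>0$.}

\paragraph{A.4.} \emph{Let $\E|\varepsilon_0|^3<\infty$, and let $B\ne0$ be a symmetric Hilbert--Schmidt matrix with zero diagonal. Let $V^G(B)$ denote $V(B)$ with standard normal innovations. Then $\E V(B)^2=2\|B\|_\HS^2$, and the following hold.}
\begin{itemize}
\item[(a)] $\sup_x|\P(V(B)\le x)-\P(V^G(B)\le x)|\le C\big(\sup_l\sum_jB(j,l)^2/\|B\|_\HS^2\big)^{1/16}$.
\item[(b)] $\|V(B)\|_3\le C\|B\|_\HS$.
\item[(c)] $\P(|V^G(B)|>x)\le2\exp\big(-C^{-1}\min\{x^2/\|B\|_\HS^2,\ x/\|B\|_\op\}\big)$.
\item[(d)] \emph{The eigenvalues of two self-adjoint Hilbert--Schmidt operators, padded with zeros, can be enumerated so that their $\ell^2$ distance is at most the Hilbert--Schmidt distance of the operators.}
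\end{itemize}
Parts (a) and (b) are from Mossel, O'Donnell and Oleszkiewicz \cite[Theorem 2.1 and Section 3.2]{MOO}, and (c) is the Hanson--Wright inequality \cite{RV}. They are stated there for finitely many variables and extend by $L^2$ approximation. Part (d) is the Hoffman--Wielandt inequality \cite{Kato}.

\end{document}
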